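# Jeffreys' prior for generalized linear mixed models with spatially correlated random effects

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Bayesian analysis of spatial generalized linear mixed models, a diffuse prior for the correlation scale cannot be relied upon. We study the classical alternative, the exact Jeffreys prior for all parameters jointly. We prove that it has finite mass for every design if each response takes finitely many values, the link is sufficiently regular, and the mean and covariance are tame (non-oscillating) functions of the parameter. This covers binomial mixed models with the usual links and with variance component, unstructured, powered exponential or fixed-smoothness Matérn covariances. For unbounded responses we consider spatial models with unknown regression, variance and scale parameters and a standard correlation function of known shape. In the Poisson-log normal model with an intercept, the Jeffreys posterior is improper for every data set. With exponential errors and log-link it is proper for every data set. A proper default prior for counts is obtained from the information in censored counts.

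**Keywords:** Bayesian statistics; Fisher information; generalized linear mixed model; geostatistics; improper posterior; Jeffreys prior; o-minimal structure; Poisson-log normal distribution; reference prior.

## 1 Introduction

Spatial counts and proportions are commonly described by a generalized linear mixed model (GLMM) whose random effects form a Gaussian field (Diggle *et al.*, 1998). A Bayesian analysis needs a prior for the regression parameter $\beta$, the standard deviation $\sigma$ and the correlation scale $\alpha$, and little is usually known about the last two.

Christensen, Møller and Waagepetersen (2000) observed that the likelihood has positive limits as $\alpha\to0$ and $\alpha\to\infty$. An improper prior for $\alpha$ therefore gives an improper posterior, and with a truncated prior the conclusions depend on the truncation. They left open what should be used when no prior knowledge is available. For directly observed Gaussian fields, Berger *et al.* (2001) answered the corresponding question with priors derived from the Fisher information. In a GLMM that information has no closed form, and to our knowledge it has been unknown whether the exact Jeffreys prior gives a posterior distribution at all.

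Our results are the following.

(I) For responses with finitely many values, Jeffreys' prior has finite mass (Theorem 1). We need a mild regularity condition on the link and a tameness condition on the parametrization, but no bounds on the parameters and no condition on the design. The random effects need not be spatial.

(II) For the spatial Poisson-log normal model with an intercept and, for example, a powered exponential or Matérn correlation of known shape, the Jeffreys posterior is improper whatever the data (Theorem 2). With an upper bound on $\alpha$ it is proper exactly when some count is positive.

(III) For the same correlation functions and exponential errors with log-link, the prior is improper but the posterior is always proper (Theorem 3).

(IV) The information in censored counts, or in pairs of censored counts, gives a proper and parametrization invariant prior for the Poisson-log normal model with powered exponential correlation, under a minimal condition on the locations (Corollary 1).

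Thus the three error distributions considered by Christensen *et al.* (2000) lead to three different answers.

Section 2 introduces the models and reviews earlier work. Sections 3 and 4 treat bounded and unbounded responses, and Section 5 is a discussion. All proofs are in the Appendix.

## 2 Generalized linear mixed models and Jeffreys' prior

### 2.1 Setup

Let $\Theta\subseteq\mathbb R^k$ be open. The linear predictor $\eta=(\eta_1,\dots,\eta_n)^{\mathrm T}$ is Gaussian with mean $m(\theta)$ and possibly singular covariance matrix $\Sigma(\theta)$, both continuously differentiable in $\theta\in\Theta$. Given $\eta$, the responses $Y_i$ are independent with densities $f_i(\cdot\,;\eta_i)$. The likelihood is

$$p(y;\theta)=\mathrm E_\theta F_y(\eta),\qquad F_y(s)=\prod_{i=1}^n f_i(y_i;s_i).$$

Let $\mathcal I(\theta)$ be the Fisher information matrix of this likelihood. Jeffreys' prior (Jeffreys, 1946) is the measure

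$$J(A)=\int_A\{\det\mathcal I(\theta)\}^{1/2}\,d\theta .$$

The posterior is proper if $0<\int p(y;\theta)\,J(d\theta)<\infty$.

By the *spatial GLMM* we mean the case

$$m=D\beta,\qquad \Sigma=\sigma^2\kappa(\alpha),\qquad \kappa_{ij}(\alpha)=\rho(\|x_i-x_j\|/\alpha),\tag{1}$$

with $\theta=(\beta,\sigma,\alpha)\in\mathbb R^p\times\,]0;\infty[^2$. Here $x_1,\dots,x_n\in\mathbb R^2$ are $n\ge2$ distinct locations, $D$ is an $n\times p$ matrix of rank $p$, and $\rho$ is a correlation function. An important example is

$$\rho(u)=\exp(-u^\delta),\qquad 0<\delta\le2.\tag{2}$$

In all our models $F_y$ has bounded continuous derivatives up to order two. Let a dot denote a directional derivative in $\theta$. The heat equation for Gaussian expectations gives

$$\dot p(y)=\mathrm E\big[\dot m^{\mathrm T}\nabla F_y(\eta)+\tfrac12\operatorname{tr}\{\dot\Sigma\nabla^2F_y(\eta)\}\big].\tag{3}$$

If $\Sigma$ is invertible we may instead differentiate the Gaussian density. With $\zeta=\Sigma^{-1}(\eta-m)$,

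$$\dot p(y)=\mathrm E\big[F_y(\eta)\{\dot m^{\mathrm T}\zeta+\tfrac12\zeta^{\mathrm T}\dot\Sigma\zeta-\tfrac12\operatorname{tr}(\Sigma^{-1}\dot\Sigma)\}\big].\tag{4}$$

### 2.2 Earlier work on default priors

For generalized linear models without random effects, propriety under Jeffreys' prior is studied by Ibrahim and Laud (1991) and Chen *et al.* (2008). Dowty (2014) bounds the mass of the prior in logistic regression by projecting the model onto coordinate subspaces. We use the same geometric device, but in a mixed model the projections are neither explicit nor one-to-one.

For GLMMs, Natarajan and McCulloch (1995) show that customary improper priors may give improper posteriors. Natarajan and Kass (2000) and Rao and Roy (2025) work with approximations to Jeffreys' prior. Proposition 1 in Christensen *et al.* (2000) allows a flat prior for $\beta$ under integrability conditions on given priors for $\sigma$ and $\alpha$.

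For Gaussian observations, Berger *et al.* (2001) obtain proper posteriors from the Jeffreys-rule and reference priors, and Muré (2021) treats the reference prior for smooth correlation functions. Their arguments use the explicit Gaussian information, and Theorem 2 shows that the conclusion for Jeffreys' prior does not carry over to counts. Improper Jeffreys posteriors are known in other settings, notably finite mixtures (Grazian and Robert, 2018).

Penalized complexity priors (Fuglstad *et al.*, 2019; Sørbye *et al.*, 2019) are proper by construction, but the user must supply scales for $\sigma$ and $\alpha$.

## 3 Responses with finitely many values

### 3.1 Conditions

We call a set *tame* if it is definable in the Pfaffian closure of the real field, and a function tame if its graph is. This structure is o-minimal (Speissegger, 1999). We need only the following properties; see Speissegger (1999) for (T2) and van den Dries (1998, Chapter 3) for (T3).

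**(T1)** Sets given by polynomial equations and inequalities are tame. Tameness is preserved by finite unions, complements, Cartesian products and coordinate projections. Consequently sums, products, compositions, inverses, limits and partial derivatives of tame functions are tame.

**(T2)** Let $U\subseteq\mathbb R^d$ be open, connected and tame, and let $G_1,\dots,G_d$ be smooth tame functions on $U\times\mathbb R$. Any smooth solution $g:U\to\mathbb R$ of $\partial g/\partial u_i=G_i(u,g(u))$, $i=1,\dots,d$, is tame.

**(T3)** If $A\subseteq\mathbb R^a\times\mathbb R^b$ is tame, the number of connected components of $\{v:(u,v)\in A\}$ is bounded uniformly in $u$.

Our conditions are:

**(A1)** The set $\Theta$ and the functions $m$ and $\Sigma$ are tame.

**(A2)** Each $Y_i$ has finitely many values. Each function $f_i(y;\cdot)$ is positive and has two bounded continuous derivatives. For some $r>2$ it can be approximated uniformly on $\mathbb R$, with error $O(N^{-r})$, by piecewise quadratic functions with at most $N$ pieces. The pieces are arbitrary intervals, and jumps are allowed.

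By (T1), condition (A1) holds for linear mean structures with variance component, unstructured, factor analytic or proper autoregressive covariances. The exponential function is tame by (T2), so (A1) holds for (1) and (2), also when $\delta\in\,]0;2[$ is unknown. It holds for a Matérn correlation with known smoothness, because the logarithmic derivative of the Bessel function $K_\nu$ solves a Riccati equation with rational coefficients.

The approximation in (A2) exists if $f_i(y;\cdot)$ has a bounded third derivative and approaches limits at $\pm\infty$ exponentially fast. Use constants outside an interval of length $O(\log N)$, and Taylor polynomials on $N-2$ equal parts of that interval. The error is then $O((\log N/N)^3)$. Hence (A2) covers binomial responses with logit, probit or complementary log-log link. It also covers *censored counts* $Y_i\wedge H$, where $Y_i$ is conditionally Poisson with mean $e^{\eta_i}$ and $H\ge1$ is an integer.

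### 3.2 Propriety of the prior

**Theorem 1.** *Under (A1) and (A2), $J(\Theta)<\infty$. If $m$ and $\Sigma$ are jointly tame in $\theta$ and further variables, such as locations and covariates, then for fixed $n$ and $f_1,\dots,f_n$ the mass $J(\Theta)$ is bounded uniformly in those variables.*

If $\mathcal I$ is non-singular at one point, $J$ can therefore be normalized to a probability distribution. The posterior is then proper for all data, including completely separated data. For the spatial model, non-singularity is easily checked.

**Corollary 1.** *Consider (1) and (2) with binomial responses and one of the three links above, or with censored counts. Suppose that $\delta$ is known and the distances $\|x_i-x_j\|$, $i<j$, take at least two values, or that $\delta\in\,]0;2[$ is an additional parameter and they take at least three values. Then $0<J(\Theta)<\infty$. The same holds if $\mathcal I$ is replaced by $\sum_{i<j}\mathcal I^{(ij)}$, where $\mathcal I^{(ij)}$ is the information in the $i$th and $j$th responses.*

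Berger *et al.* (2001) recommend a reference prior which treats $\beta$ as a nuisance parameter. Let $\theta=(\beta,\phi)$, where $\phi$ contains the covariance parameters. The two-group formula of Berger and Bernardo (1992), applied on the whole parameter space, is

$$\pi(\beta|\phi)=\frac{(\det\mathcal I_{\beta\beta})^{1/2}}{c(\phi)},\qquad
\pi(\phi)=\exp\left\{\frac12\int\log\frac{\det\mathcal I}{\det\mathcal I_{\beta\beta}}\;\pi(\beta|\phi)\,d\beta\right\},$$

where $c(\phi)=\int(\det\mathcal I_{\beta\beta})^{1/2}d\beta$.

**Corollary 2.** *Assume (A1) and (A2), with $m=D\beta$, $\beta\in\mathbb R^p$, $D$ of rank $p$, and $\Sigma=\Sigma(\phi)$. Suppose that for each $i$ some outcome $y_i^*$ has conditional probability tending to $0$ as $\eta_i\to-\infty$ and to $1$ as $\eta_i\to\infty$. Then $1\le c(\phi)<\infty$ and $\int\pi(\phi)\,d\phi\le J(\Theta)<\infty$.*

The idea behind Theorem 1 is that $J(\Theta)$ is the area of the bounded surface $\theta\mapsto(2\sqrt{p(y;\theta)})_y$. This area is finite if the surface does not fold too often, which would follow from (T3) if the likelihood were tame. We do not know whether it is, even for the logit link. Instead we write it as a positive series of tame functions whose weights have summable square roots.

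## 4 Unbounded responses

In this section we consider (1) with a known correlation function satisfying:

**(C)** $\rho(u)=\mathrm E\exp(-u^2W)$ for a positive random variable $W$, and $1-\rho(u)$ is regularly varying as $u\to0$ with index $\delta\in\,]0;2]$.

The family (2) and the Matérn and Cauchy families satisfy (C).

### 4.1 The Poisson-log normal model

Here $f_i(y;s)=\exp(ys-e^s)/y!$ for $y=0,1,\dots$

**Theorem 2.** *Consider the Poisson-log normal model (1) under (C).*

*(a) If the first column of $D$ consists of ones, then $\int p(y;\theta)\,J(d\theta)=\infty$ for every $y$.*

*(b) For $0<a<\infty$, the integral $\int_{\{\alpha\le a\}}p(y;\theta)\,J(d\theta)$ is finite if and only if some $y_i$ is positive.*

So in a model with an intercept, an upper bound on $\alpha$ does not remove the difficulty. For $y\ne0$ and any fixed $a_0$, the truncated posterior probability of $\{\alpha\le a_0\}$ tends to zero as $a\to\infty$.

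The divergence comes from large $\sigma$ with $\log\alpha$ of order $\sigma$. The field is then almost constant over the locations, and any fixed data set has likelihood at least of order $1/\sigma$. However, with probability bounded away from zero the model produces counts so large that the small spatial differences are resolved. Jeffreys' prior thus gives mass at least of order one to each unit interval of $\log\alpha$, and the number of such intervals is of order $\sigma$. Each unit interval of $\log\sigma$ therefore contributes at least a fixed amount to the posterior integral.

### 4.2 Exponential errors

Here $f_i(y;s)=\exp(-s-ye^{-s})$ for $y>0$. The information in one response about its linear predictor is constant, and the phenomenon above disappears.

**Theorem 3.** *Consider (1) with exponential errors and log-link, under (C). Then $J(\Theta)=\infty$, and the posterior is proper for every $y\in\,]0;\infty[^n$.*

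## 5 Discussion

### 5.1 A default prior for counts

For counts, fix $H$ before seeing the data and let $\mathcal I_H$ be the information in $(Y_i\wedge H)_{i=1}^n$. In the setting of Corollary 1, $(\det\mathcal I_H)^{1/2}$ is a proper prior, and it may be combined with the likelihood of the uncensored counts. It does not depend on the parametrization or on the units of distance and covariates. No endpoints for $\beta$, $\sigma$ or $\alpha$ are needed.

The level $H$ remains to be chosen. The value $H=1$ corresponds to presence and absence, while Theorem 2 shows that the censoring cannot be omitted. The pairwise version in Corollary 1 requires only bivariate Gaussian integrals.

### 5.2 Limitations

Theorem 1 gives no useful numerical bound on $J(\Theta)$, and we have not studied the behaviour of these priors as $n\to\infty$ or the coverage of the resulting credible intervals. We have not verified (A1) for a Matérn correlation with unknown smoothness. Theorem 2 concerns Jeffreys' prior only and leaves reference priors for uncensored counts open.

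## Appendix: proofs

Below, $c$ and $C$ denote positive constants which may depend on the model, the design and $y$, but not on $\theta$. Matrix norms are Frobenius norms.

### A.1 Proof of Theorem 1

The first lemma is a standard volume bound for tame maps; cf. Yomdin and Comte (2004).

**Lemma 1.** *Let $G(\theta,z)\in[0;1]^k$ be tame in $(\theta,z)$ and continuously differentiable in $\theta\in\Theta$. There is an $N_0<\infty$ such that $\int_\Theta|\det\nabla_\theta G(\theta,z)|\,d\theta\le N_0$ for all $z$.*

*Proof.* By (T3), the sets $\{\theta:G(\theta,z)=v\}$ have at most $N_0$ components, uniformly in $(z,v)$. A solution with non-zero Jacobian is isolated, so there are at most $N_0$ such solutions. By the area formula, the integral equals the integral of their number over $v\in[0;1]^k$. $\square$

An *atom* is a function $b=q1_U$ which is not almost everywhere zero and satisfies $0\le b\le1$, where $q$ is a polynomial of degree at most two and $U$ is a possibly unbounded interval.

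**Lemma 2.** *For $\eta\sim N(m,\Sigma)$ with $\Sigma$ positive definite, $\mathrm E\prod_{i=1}^nb_i(\eta_i)$ is a tame function of $m$, $\Sigma$ and the coefficients and endpoints of the atoms $b_1,\dots,b_n$.*

*Proof.* Let $\Phi_n(t,\Sigma)$ be the distribution function of $N(0,\Sigma)$, with $\Phi_0=1$. It is smooth on an open convex tame set. We show by induction that it is tame, using the identities of Plackett (1954).

The derivative $\partial\Phi_n/\partial t_i$ is a univariate normal density multiplied by $\Phi_{n-1}$, evaluated at rational functions of $(t,\Sigma)$ obtained by conditioning on the $i$th coordinate. It is therefore tame. By (T1) so are

$$\frac{\partial\Phi_n}{\partial\Sigma_{ij}}=\frac{\partial^2\Phi_n}{\partial t_i\partial t_j}\quad(i<j),\qquad
\frac{\partial\Phi_n}{\partial\Sigma_{ii}}=\frac12\frac{\partial^2\Phi_n}{\partial t_i^2}.$$

All first derivatives of $\Phi_n$ are thus tame, and (T2) completes the induction.

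By inclusion-exclusion, the probability of a box $U$ is tame in $m$, $\Sigma$ and the finite endpoints. Hence so is

$$\mathrm E[e^{u^{\mathrm T}\eta}1_U(\eta)]=e^{u^{\mathrm T}m+u^{\mathrm T}\Sigma u/2}\,P(\eta+\Sigma u\in U).$$

Differentiation at $u=0$ gives the required truncated moments. $\square$

**Lemma 3.** *If $f:\mathbb R\to[0;1]$ has the approximation property in (A2), then $f=\sum_zw_zb_z$ almost everywhere, for countably many atoms $b_z$ and weights $w_z>0$ with $\sum_z\sqrt{w_z}<\infty$.*

*Proof.* For $j\ge0$ choose a piecewise quadratic $P_j$ with at most $2^j$ pieces and $|f-P_j|\le e_j=C2^{-rj}$. Then

$$f-3e_j\le P_j-2e_j\le f-e_j.$$

Since $3e_{j+1}\le e_j$, the functions $Q_j=(P_j-2e_j)\vee0$ increase to $f$. Each $Q_j$ has at most $3\cdot2^j$ quadratic pieces. So $Q_{j+1}-Q_j$ has at most $9\cdot2^j$ pieces, and its values lie in $[0;3e_j]$. Each non-zero piece is $3e_j$ times an atom, and $Q_0$ is a sum of at most three atoms. Finally, $\sum_j2^j\sqrt{e_j}<\infty$ because $r>2$. $\square$

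To prove the theorem, replace $\Sigma$ by $\Sigma+\epsilon I_n$ with $\epsilon>0$, and write $p_\epsilon$ and $\mathcal I_\epsilon$ for the resulting likelihood and information. Apply Lemma 3 to each factor of $F_y$ and multiply out. This gives

$$p_\epsilon(y;\theta)=\sum_{z\in Z_y}w_zg_z(\theta),$$

where each $g_z\in\,]0;1]$ is an expectation as in Lemma 2. The weights do not depend on $\theta$ or $\epsilon$. Let $Z$ be the disjoint union of the finitely many sets $Z_y$, enumerated in any order. Then $\Lambda=\sum_{z\in Z}\sqrt{w_z}<\infty$.

The series may be differentiated term by term. Indeed, (4) holds for any bounded function in place of $F_y$, the Gaussian score is integrable, and the non-negative terms sum to $F_y\le1$. For $v\in\mathbb R^k$, the Cauchy-Schwarz inequality gives

$$\frac{(v^{\mathrm T}\nabla p_\epsilon(y))^2}{p_\epsilon(y)}\le\sum_{z\in Z_y}w_z\frac{(v^{\mathrm T}\nabla g_z)^2}{g_z}.$$

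Summing over $y$, we obtain in the positive semi-definite order

$$\mathcal I_\epsilon\le4\sum_{z\in Z}w_z\,\nabla\sqrt{g_z}\,(\nabla\sqrt{g_z})^{\mathrm T}.$$

The right side is finite, since by Cauchy-Schwarz it is at most the information in $\eta$. The Cauchy-Binet formula and subadditivity of the square root now give

$$(\det\mathcal I_\epsilon)^{1/2}\le2^k\sum_{z_1<\dots<z_k}\sqrt{w_{z_1}\cdots w_{z_k}}\;\big|\det(\nabla\sqrt{g_{z_1}},\dots,\nabla\sqrt{g_{z_k}})\big|.$$

By (A1) and Lemma 2, all the maps $(\sqrt{g_{z_1}},\dots,\sqrt{g_{z_k}})$ belong to a single tame family. It is indexed by $\epsilon$, the coefficients and endpoints of $kn$ atoms, and any further variables in $m$ and $\Sigma$. Lemma 1 therefore applies with one constant $N_0$, and

$$\int_\Theta(\det\mathcal I_\epsilon)^{1/2}d\theta\le N_0(2\Lambda)^k/k!.$$

As $\epsilon\to0$ we have $p_\epsilon\to p>0$ and, by (3), $\nabla p_\epsilon\to\nabla p$. Hence $\mathcal I_\epsilon\to\mathcal I$ pointwise, and Fatou's lemma gives the same bound for $J(\Theta)$. $\square$

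### A.2 A lower bound and proofs of the corollaries

**Lemma 4.** *Assume that (A2) holds or that $\Sigma$ is everywhere positive definite.*

*(a) If $h(Y)\in[-1;1]^k$ is a statistic and $A\subseteq\Theta$ is open or compact, then $J(A)$ is at least the Lebesgue measure of $\{\mathrm E_\theta h:\theta\in A\}$.*

*(b) Let $B=\{t\in\mathbb R^k:\|t\|\le1/3\}$, let $\theta_\nu:B\to\Theta$ be continuous, and let $h_\nu(Y)\in[-1;1]^k$. Suppose that $\mathrm E_{\theta_\nu(t)}h_\nu\to\Psi(t)$ uniformly on $B$, where $\Psi$ has a non-singular derivative at $0$. Then $\liminf_\nu J(\theta_\nu(B))>0$.*

*Proof.* The map $\theta\mapsto\mathrm E_\theta h$ is continuously differentiable, and its derivative is the covariance between $h$ and the score. The information inequality and Hadamard's inequality give

$$(\det\nabla\mathrm E_\theta h)^2\le\det\operatorname{Cov}_\theta(h)\,\det\mathcal I\le\det\mathcal I.$$

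Part (a) follows from the area formula.

For (b), put $\Psi_\nu(t)=\mathrm E_{\theta_\nu(t)}h_\nu$ and $G=\Psi'(0)$. There is a $u\in\,]0;1/3]$ such that, for all large $\nu$,

$$\|t-G^{-1}(\Psi_\nu(t)-\Psi(0))\|\le u/2\quad\text{when }\|t\|\le u.$$

If $\|w\|\le u/2$, the map $t\mapsto t-G^{-1}(\Psi_\nu(t)-\Psi(0))+w$ has a fixed point in this ball by Brouwer's theorem. So $\Psi_\nu(B)$ contains the ellipsoid $\{\Psi(0)+Gw:\|w\|\le u/2\}$, and (a) applies. $\square$

*Proof of Corollary 1.* The matrix $\sum_{i<j}\mathcal I^{(ij)}$ is the information in independent copies of all pairs, which is again a model satisfying (A1) and (A2). Both masses are thus finite. Since $\mathcal I\ge\mathcal I^{(ij)}$ and these matrices are continuous, it suffices to show that the sum is non-singular somewhere.

Use $\sigma^2$ as a coordinate, divide the derivatives in $\alpha$ and $\delta$ by $\sigma^2$, and let $\sigma\to0$. Put $\psi_i=f_i'/f_i$ and $\chi_i=f_i''/f_i$, with derivatives taken in the linear predictor at $m_i$. By (3), the limiting score of the pair $(i,j)$ in a direction $v$ is

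$$(Dv_\beta)_i\psi_i+(Dv_\beta)_j\psi_j+\tfrac12v_\sigma(\chi_i+\chi_j)+(v_\sigma\kappa_{ij}+v_\alpha\partial_\alpha\kappa_{ij}+v_\delta\partial_\delta\kappa_{ij})\psi_i\psi_j.$$

Suppose that all these scores vanish. In the limit the responses are independent, and the $\psi_i$ are centred with positive variances. So $\psi_i\psi_j$ is orthogonal to the other terms, and its coefficient is zero. With $t=(\|x_i-x_j\|/\alpha)^\delta$ this reads

$$v_\sigma+v_\alpha(\delta/\alpha)t-(v_\delta/\delta)\,t\log t=0.$$

A non-trivial equation of this form has at most two positive roots, and at most one if $v_\delta=0$. Hence $v_\sigma=v_\alpha=v_\delta=0$, and then $Dv_\beta=0$. The rescaled limit is thus non-singular, and so is the sum for small $\sigma>0$. $\square$

*Proof of Corollary 2.* Fix $\phi$. Theorem 1 gives $c(\phi)<\infty$. Choose $p$ linearly independent rows of $D$, and let $h$ consist of the corresponding indicators $1\{Y_i=y_i^*\}$. The means $m_i$ in these rows vary freely with $\beta$, so the range of $\mathrm Eh$ contains $]0;1[^p$. Lemma 4(a) gives $c(\phi)\ge1$. By Jensen's inequality,

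$$\pi(\phi)\le c(\phi)^{-1}\int(\det\mathcal I)^{1/2}d\beta,$$

and we integrate over $\phi$. $\square$

### A.3 Proof of Theorem 2

Under (C), $\kappa(\alpha)$ is positive definite and tends to $I_n$ as $\alpha\to0$. Its eigenvalues are therefore bounded away from zero on any interval $]0;a]$. Its off-diagonal entries lie in $]0;1[$ and have positive derivatives, so $\int_0^\infty\|\kappa'(\alpha)\|\,d\alpha<\infty$. Put $L_i=\log(Y_i\vee1)$.

**Part (a).** For integers $j$ and $l$, set

$$\sigma_0=e^j,\qquad\alpha_0=e^l,\qquad\epsilon=\sigma_0\{1-\rho(1/\alpha_0)\}^{1/2},\qquad\sigma_0/20\le l\le\sigma_0/10.$$

Limits are taken as $j\to\infty$, uniformly in $l$. By regular variation, $\log\epsilon=j-(\delta/2+o(1))l$. Hence $\epsilon\to0$, and eventually $\epsilon\ge e^{-\sigma_0/8}$.

For $t=(t_1,t_2,t_3,b)\in B$, with $b\in\mathbb R^{p-1}$, define $\theta_{jl}(t)$ by

$$\beta=(\sigma_0(1+t_1),\,\epsilon b),\qquad\sigma=\sigma_0e^{t_2},\qquad\alpha=\alpha_0e^{t_3}.$$

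The sets $A_{jl}=\theta_{jl}(B)$ are disjoint. We bound first their prior mass and then the likelihood on them.

*A limiting model.* Let

$$T=\left(\frac{L_1}{\sigma_0},\frac{L_2-L_1}{\epsilon},\dots,\frac{L_n-L_1}{\epsilon}\right),$$

and define $T^*$ in the same way with $\eta$ in place of $L$. Uniformly on $B$,

$$\frac{\operatorname{Var}(\eta_i-\eta_{i'})}{\epsilon^2}\to2e^{2t_2-\delta t_3}\|x_i-x_{i'}\|^\delta,\qquad
\frac{\operatorname{Cov}(\eta_1,\eta_i-\eta_1)}{\sigma_0\epsilon}=O(\epsilon/\sigma_0).$$

So the mean and covariance of the Gaussian vector $T^*$ converge uniformly to those of

$$T^\infty=\big(1+t_1+e^{t_2}\xi_0,\;D_-b+e^{t_2-\delta t_3/2}\xi\big).$$

Here $\xi_0$ is standard normal and $\xi$ is an independent centred Gaussian vector with covariance $\Gamma\ne0$. The matrix $D_-$ is obtained by subtracting the first row of $D$ from the other rows and deleting the first row and column. It has rank $p-1$.

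Let $h$ be bounded and Lipschitz, and zero when its first argument is at most $2/3$. We claim that $\mathrm Eh(T)-\mathrm Eh(T^*)\to0$ uniformly. With probability tending to one, all $|\eta_i-\eta_1|\le1$. If also $\eta_1\ge\sigma_0/2$, Chebyshev's inequality for the Poisson distribution gives $L_i-\eta_i=O_P(e^{-\sigma_0/4})=o_P(\epsilon)$, so $T-T^*=o_P(1)$. If $\eta_1<\sigma_0/2$, then $h(T^*)=0$, and by Markov's inequality $h(T)\neq0$ has conditional probability at most $e^{-\sigma_0/6}$. This proves the claim, and hence $\mathrm Eh(T)\to\mathrm Eh(T^\infty)$ uniformly on $B$.

*The prior mass.* Consider the test functions $u(s_1)\cos(\omega^{\mathrm T}s_-)$ and $u(s_1)\sin(\omega^{\mathrm T}s_-)$, where $s_-=(s_2,\dots,s_n)$ and $u$ is smooth, bounded by one, and compactly supported in $]2/3;\infty[$. We show that the gradients of $t\mapsto\mathrm Eh(T^\infty)$ at $0$ span $\mathbb R^{p+2}$.

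Let $v=(v_1,v_2,v_3,v_b)$ be orthogonal to all of them. Taking $\omega=0$ gives

$$v_1(s-1)+v_2\{(s-1)^2-1\}=0\quad\text{for all }s>2/3,$$

so $v_1=v_2=0$. Differentiating the characteristic function of the remaining coordinates then gives

$$\mathrm i\,\omega^{\mathrm T}D_-v_b+\tfrac12\delta v_3\,\omega^{\mathrm T}\Gamma\omega=0\quad\text{for all }\omega.$$

Thus $v=0$. We can therefore select $p+2$ test functions with linearly independent gradients. Lemma 4(b) yields $J(A_{jl})\ge c$ for all large $j$ and all $l$ in the stated range.

*The likelihood.* On $A_{jl}$ the density of $\eta_1$ is at least $c/\sigma_0$ on $[0;1]$. Given any value of $\eta_1$ in this interval, $\eta_i-\eta_1$ has mean $O(\epsilon)+O(\epsilon^2/\sigma_0)$ and variance $O(\epsilon^2)$. Hence $P(\eta\in[-1;2]^n)\ge c/\sigma_0$. Since $F_y$ is bounded away from zero on this cube, $p(y;\theta)\ge c/\sigma_0$ on $A_{jl}$.

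For each $j$ there are at least $e^j/20-1$ values of $l$. So for a sufficiently large $j_0$,

$$\int p(y;\theta)\,J(d\theta)\ge c\sum_{j\ge j_0}(e^j/20-1)e^{-j}=\infty.$$

**Part (b), necessity.** Let $y=0$. For $t=(b,t_2,t_3)\in B$, now with $b\in\mathbb R^p$, put $\beta=e^jb$, $\sigma=e^{j+t_2}$ and $\alpha=ae^{t_3}/2$. The law of $\eta^*=e^{-j}\eta$ is $N(Db,e^{2t_2}\kappa(\alpha))$ for all $j$, and $e^{-j}L_i-(\eta_i^*\vee0)\to0$ in probability, uniformly on $B$.

Use smooth test functions of $e^{-j}L$ with compact support in the open positive orthant. If a directional derivative of the density of $\eta^*$ vanishes on that orthant, then the derivatives of its mean and covariance vanish. This forces the direction to be zero, since $D$ has rank $p$, $\kappa$ has unit diagonal, and $\kappa'\neq0$.

By Lemma 4(b), these disjoint parameter sets have prior mass at least $c$ for large $j$. On them $p(0;\theta)$ converges uniformly to $P(\eta_i^*<0\text{ for all }i)\ge c$. The integral is therefore infinite.

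**Part (b), sufficiency.** If $\dot p(y)=\mathrm E[F_y(\eta)R(y,\eta)]$ for all $y$, then the score is $\mathrm E[R(Y,\eta)|Y]$, so the information in that direction is at most $\mathrm ER(Y,\eta)^2$. In particular, by (4), the information in a direction with $\dot m=0$ is at most

$$\tfrac12\|\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2}\|^2.\tag{5}$$

We also use Fischer's inequality,

$$\det\mathcal I\le\mathcal I_{\sigma\sigma}\,\mathcal I_{\alpha\alpha}\det\mathcal I_{\beta\beta}.\tag{6}$$

Let $\alpha\le a$, $\tau=\sigma\vee1$ and $M=\max(0,m_1,\dots,m_n)$.

*Covariance parameters.* For $\sigma\ge1$, (5) gives $\mathcal I_{\sigma\sigma}\le C\sigma^{-2}$ and $\mathcal I_{\alpha\alpha}\le C\|\kappa'\|^2$. For $\sigma\le1$ we use (3). The entries of $\nabla^2F_Y/F_Y$ have conditional second moments at most $C(1+\max_ie^{2\eta_i})$, so the information is at most $C\|\dot\Sigma\|^2e^{2M}$. In both cases

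$$(\mathcal I_{\sigma\sigma}\mathcal I_{\alpha\alpha})^{1/2}\le C\tau^{-1}e^{2M/\tau}\|\kappa'\|.\tag{7}$$

*Regression parameters.* Let $K$ be the information for an unrestricted mean vector, so that $\mathcal I_{\beta\beta}=D^{\mathrm T}KD\le nD^{\mathrm T}\operatorname{diag}(K_{ii})D$. We claim that

$$K_{ii}\le C\tau^{-2}\exp\{(m_i+M)/(2\tau)\}.\tag{8}$$

For $\sigma\le1$ this follows from (3), which gives $K_{ii}\le\mathrm Ee^{\eta_i}\le Ce^{m_i}$.

For $\sigma\ge1$, let $\chi$ be zero below $-2\sigma$, one above $-\sigma$, and linear in between. Gaussian integration by parts in (4) shows that we may take

$$R=\chi(\eta_i)\zeta_i-\chi'(\eta_i)+\{1-\chi(\eta_i)\}(Y_i-e^{\eta_i}).$$

Since $\mathrm E\zeta_i^4\le C\sigma^{-4}$,

$$K_{ii}\le C\sigma^{-2}P(\eta_i>-2\sigma)^{1/2}+C\,\mathrm E[e^{\eta_i}1\{\eta_i<-\sigma\}].$$

Markov's inequality for $e^{\eta_i/\sigma}$ bounds the probability by $Ce^{m_i/\sigma}$. For the last term, use $e^s\le e^{-\sigma/2}e^{s/(2\sigma)}$ when $s<-\sigma$. This proves (8).

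*The likelihood.* Suppose $y_j>0$, so that $f_j(y_j;\cdot)^{1/2}$ is bounded and integrable. For any fixed $A>0$ and any $i$, we have $f_i(y_i;s)^{1/2}\le Ce^{-As/\tau}$ for all real $s$. Also $F_y\le(f_if_j)^{1/2}$. Exponential tilting leaves the variance of $\eta_j$ unchanged, so

$$p(y;\theta)\le C\,\mathrm E\big[e^{-A\eta_i/\tau}f_j(y_j;\eta_j)^{1/2}\big]\le C\tau^{-1}e^{-Am_i/\tau}.$$

Together with $p\le\mathrm Ef_j\le C/\tau$, this gives $p(y;\theta)\le C\tau^{-1}e^{-AM/\tau}$.

Take $A=2p+2$. By (6)–(8) and the Cauchy-Binet formula,

$$p(y;\theta)(\det\mathcal I)^{1/2}\le C\tau^{-p-2}\|\kappa'\|\sum_E\prod_{i\in E}\exp\left\{\frac{m_i/4-(m_i\vee0)}{\tau}\right\},$$

where $E$ runs over the sets of $p$ linearly independent rows of $D$. Changing variables from $\beta$ to $(m_i)_{i\in E}$ shows that each product has integral at most $C\tau^p$. The remaining function $\tau^{-2}\|\kappa'(\alpha)\|$ is integrable in $(\sigma,\alpha)$. $\square$

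### A.4 Proof of Theorem 3

We first show that (C) implies

$$\sup_{\alpha>0}\|\kappa^{-1/2}\,\alpha\kappa'\,\kappa^{-1/2}\|<\infty.\tag{9}$$

For $v\in\mathbb R^n$ put $P(\omega)=\sum_jv_j\exp(\mathrm i\,\omega^{\mathrm T}x_j)$ and $q(\lambda)=\mathrm E|P(\lambda\xi)|^2$, where $\xi\sim N(0,I_2)$. Then

$$v^{\mathrm T}\kappa(\alpha)v=\mathrm E\,q(\sqrt{2W}/\alpha),\qquad\lambda q'(\lambda)=\mathrm E[|P(\lambda\xi)|^2(\|\xi\|^2-2)].$$

The Turán-Nazarov inequality (Nazarov, 1994) states that if $g$ is a sum of $n$ exponentials with imaginary exponents, and $E$ is a subset of positive measure of an interval $U$, then $\sup_U|g|\le(C|U|/|E|)^{n-1}\sup_E|g|$ with an absolute constant $C$.

Apply this to $g(r)=P(\lambda re)$, where $e$ is a unit vector. Let $E$ be the part of $[1;2]$ on which $|g|^2\le2\int_1^2|g|^2$, so that $|E|\ge1/2$. We get

$$|g(r)|^2\le C(2+r)^{2n-2}\int_1^2|g|^2,\qquad r\ge0.$$

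Integration in polar coordinates gives $|\lambda q'(\lambda)|\le Cq(\lambda)$, with $C$ depending only on $n$. Averaging over $W$ yields $|v^{\mathrm T}\alpha\kappa'v|\le Cv^{\mathrm T}\kappa v$, which proves (9).

Now $X=(\log Y_i)_{i=1}^n$ is the sum of $\eta$ and independent logarithms of standard exponential variables. The parameter $\beta$ acts by translation, so $\mathcal I$ does not depend on $\beta$. If the score vanishes in some direction, then so do the derivatives of $\mathrm EX$ and $\operatorname{Cov}(X)$, and the direction is zero. Thus $\det\mathcal I>0$ and $J(\Theta)=\infty$.

Put $V=I_n+\Sigma$ and $\psi_i=Y_ie^{-\eta_i}-1$. For a direction with $\dot\Sigma=0$, write $\dot m=\Sigma v+v$. Using (4) for the first part and (3) for the second, the score is $\mathrm E[v^{\mathrm T}(\eta-m)+v^{\mathrm T}\psi\,|\,Y]$. Its variance is at most $v^{\mathrm T}Vv=\dot m^{\mathrm T}V^{-1}\dot m$. Hence $\mathcal I_{\beta\beta}\le D^{\mathrm T}V^{-1}D$.

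The density of $X$ is log-concave, with covariance $\Sigma+(\pi^2/6)I_n$ between $V$ and $2V$. Every log-concave density on $\mathbb R^n$ with zero mean and identity covariance is at most $Ce^{-c\|x\|}$, where the constants depend only on $n$ (Kim and Samworth, 2016). The density of $X$ is therefore at most

$$C(\det V)^{-1/2}\exp\{-c\|V^{-1/2}(x-\mathrm EX)\|\}.$$

The exponential has integral over $\beta$ at most $C\det(D^{\mathrm T}V^{-1}D)^{-1/2}$. Consequently

$$\int p(y;\theta)(\det\mathcal I_{\beta\beta})^{1/2}d\beta\le C(\det V)^{-1/2}\le C(1+\sigma^2)^{-1/2}.\tag{10}$$

In a direction with $\dot m=0$, the information is bounded by (5). By (3) it is also at most $C\|\dot\Sigma\|^2$, since the entries of $\nabla^2F_Y/F_Y$ are polynomials in $\psi$. In particular, $\mathcal I_{\sigma\sigma}^{1/2}\le C\min(\sigma,1/\sigma)$.

Let $\alpha_1=(1+\sigma)^{4/\delta}$. The same two bounds, together with (9), give

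$$\mathcal I_{\alpha\alpha}^{1/2}\le
\begin{cases}
C\|\kappa'\|,&\alpha\le1,\\
C/\alpha,&1<\alpha\le\alpha_1,\\
C\sigma^2\|\kappa'\|,&\alpha>\alpha_1.
\end{cases}$$

By monotonicity and regular variation,

$$\int_{\alpha_1}^\infty\|\kappa'\|\,d\alpha\le\sum_{i,j}\{1-\kappa_{ij}(\alpha_1)\}\le C\alpha_1^{-\delta/2}=C(1+\sigma)^{-2}.$$

So $\int_0^\infty\mathcal I_{\alpha\alpha}^{1/2}d\alpha\le C\log(2+\sigma)$. Combining this with (6) and (10),

$$\int p(y;\theta)\,J(d\theta)\le C\int_0^\infty\frac{\min(\sigma,1/\sigma)\log(2+\sigma)}{(1+\sigma^2)^{1/2}}\,d\sigma<\infty.\qquad\square$$

### A.5 Comments on the conditions

(I) Condition (A1) cannot be omitted from Theorem 1. Take two binary responses with logit link, known $\beta$ and $\sigma$, and the wave correlation $\rho(u)=\sin(u)/u$. By (3), the derivative of $P(Y_1=Y_2=1)$ with respect to the correlation is bounded below by a positive constant. By the information inequality, $J(\Theta)$ is at least a constant times the total variation of $\sin(u)/u$ on $]0;\infty[$, which is infinite.

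(II) Positivity and smoothness in (A2) were used in Section A.1 only to let $\epsilon\to0$. If $\Sigma$ is everywhere positive definite, the proof applies directly with $\epsilon=0$. Theorem 1 then also covers clipped Gaussian fields, $Y_i=1\{\eta_i>0\}$.
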